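\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Be}{\mathsf{Be}}
\newcommand{\SB}{\mathsf{SB}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\al}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bPi}{\overline{\Pi}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}

\title{\bf Tied length variables and the posterior number of clusters\\ in stick-breaking mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stick-breaking mixtures whose length variables are sampled from a proper species sampling process with base measure $\Be(1,\theta)$. The data come from a mixture of $k$ members of a regular $d$-dimensional family, such as a Gaussian location or Poisson family. The prior is fixed and has infinitely many atoms, yet the posterior number of clusters stays bounded in probability whenever the length variables can take $k$ distinct values. For almost all true weights this condition is also necessary, and under it we obtain the limit law of the number of clusters, the cluster sizes and the order of the marginal likelihood. These undergo a phase transition at each of the values $\theta=dm(m-1)/4$, $m\ge2$. For the same weights, the number of clusters overestimates $k$, but the position of the largest length variable estimates it consistently.
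\end{abstract}

\section{Introduction}

Mixtures with a Bayesian non-parametric prior are used both to estimate densities and to cluster observations. For the second task the Dirichlet process \citep{F73} has a known defect. If the data come from a finite mixture, the posterior law of the number of clusters, $K_n$, does not concentrate on the true number of components \citep{MH14}, and several related priors behave alike \citep{ABAK24}. Recently \citet[Theorem 4]{A26} showed, for smooth location kernels on a compact parameter set and a sufficiently large total mass, that $K_n$ grows like $\log n$ a posteriori, as it does a priori.

One remedy is to give the prior finitely many atoms \citep{MH18}. Another is to let it depend on the sample size \citep{OL23,ZMD23}. A hyperprior on the total mass yields consistency for certain kernels of bounded support with completely separated components \citep{ALRZ23}. Here we show that the growth of $K_n$ can be stopped by a different feature of the prior, namely dependence in its stick-breaking decomposition
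\begin{equation}\label{eq:sb}
\mu=\sum_{j\ge1}w_j\delta_{\xi_j},\qquad w_j=v_jR_{j-1},\qquad R_j=\prod_{i\le j}(1-v_i).
\end{equation}
We write $w=\SB[v]$, for finite or infinite sequences. \citet{GM23} introduced exchangeable stick-breaking processes (ESBs), in which the length variables $v_j$ are conditionally i.i.d.\ from a random probability measure $\nu$. When $\nu$ is a Dirichlet process they obtain the Dirichlet driven stick-breaking process (DSB). As the tie probability $\rho_\nu=\Prob[v_1=v_2]$ goes from $0$ to $1$, the DSB moves from the Dirichlet process \citep{S94} to the Geometric process \citep{FMW10}. Markov length variables are treated by \citet{GLMP26}, and the prior growth of $K_n$ for the Geometric process by \citet{DMP22}. The effect of ties on the posterior of $K_n$ was examined by \citet{GM23} through simulations, which place the DSB between its two limits.

We prove that for large samples from a finite mixture, and for the kernels specified in Section \ref{sec:prel}, the DSB is not intermediate. For every $\rho_\nu\in(0,1)$ its posterior number of clusters is \emph{bounded in probability}. The reason is that, to fit a finite mixture, some length variable must come within a negative power of $n$ of one. A Dirichlet process uses this value once, and then breaks the rest of the stick as it would a priori. With ties, the value is an atom of $\nu$. It is therefore drawn again, and a few repetitions leave too little of the stick to attract an observation. For almost all true weights we describe the posterior much more precisely. It selects an integer $m$, determined by the prior parameter $\theta$ and the dimension, and away from the transition points every cluster has size of order $n^{1-i/(2m)}$ for some $i\in\{0,\ldots,2m\}$.

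The paper is organized as follows. Section \ref{sec:prel} states the model and the assumptions. Section \ref{sec:bounded} contains the boundedness theorem and its converse. Section \ref{sec:phases} describes the phases and the limit law of $K_n$. Section \ref{sec:ex} specializes the results to DSBs and other priors. The proofs of the theorems are given in the appendix.

\section{Preliminaries}\label{sec:prel}

Write $[N]=\{1,\ldots,N\}$. Throughout, $\nu$ is a \emph{proper} species sampling process with base measure $\nu_0=\Be(1,\theta)$, $\theta>0$. That is, $\nu$ is purely atomic, and its atoms are i.i.d.\ from $\nu_0$ and independent of its weights. Let $\kappa\in\N\cup\{\infty\}$ be the essential supremum of its number of atoms. Labelling the distinct length variables in order of appearance, we may write \citep{P96}
\[
v_j=u_{\tau_j},\qquad u_1,u_2,\ldots\ \text{i.i.d.\ from $\nu_0$ and independent of }\tau=(\tau_j)_{j\ge1}.
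\]
Properness has two consequences. Almost surely, every label that occurs in $\tau$ occurs infinitely often. Also, a finite pattern of ties has positive probability if and only if it has at most $\kappa$ blocks.

The atoms $\xi_j$ in \eqref{eq:sb} are i.i.d.\ from $\mu_0$ on a Borel set $S\subseteq\R^d$, independently of $(\tau,u)$. Let $G(y\mid s)$ be a jointly measurable family of densities with respect to a $\sigma$-finite measure $dy$ on a Polish space, and put $f_\mu=\int G(\cdot\mid s)\mu(ds)$. Under the model, whose law is $\Prob$, the allocation variables $\al_i$ are conditionally i.i.d.\ from $\sum_jw_j\delta_j$, and $y_i\sim G(\cdot\mid\xi_{\al_i})$ independently. The number of clusters $K_n$ is the number of distinct values among $\al_1,\ldots,\al_n$. All weights are positive, so $K_n\to\infty$ almost surely under $\Prob$.

The data are in fact i.i.d.\ from $f^*=f_{\mu^*}$, where $\mu^*=\sum_{i=1}^kp_i\delta_{s_i}$, the $p_i$ are positive, and the $s_i$ are distinct interior points of $S$. We write $P^*$ and $E^*$ for their law and expectation. Set
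\[
H=L^2(f^*),\qquad \ell(s)=G(\cdot\mid s)/f^*,\qquad h(s)=1\wedge\min_i|s-s_i|^2 .
\]
Our assumptions are the following.
\begin{itemize}
\item[(A1)] $\mu_0$ has a Lebesgue density $\dot\mu_0$ that is continuous and positive at each $s_i$.
\item[(A2)] $f^*>0$ and $\ell(s)\in H$ for all $s\in S$. The map $\ell:S\to H$ is twice continuously differentiable near each $s_i$, and the $k(d+1)$ elements $\ell(s_i),\partial_1\ell(s_i),\ldots,\partial_d\ell(s_i)$ are linearly independent.
\item[(A3)] There is a bounded measurable $\psi$ such that $\phi(s)=\int\psi(y)G(y\mid s)dy$ vanishes at $s_1,\ldots,s_k$ and satisfies $\phi\ge h$ on $S$.
\end{itemize}
Neither compactness of $S$ nor separation of the components is required.

\begin{lem}\label{lem:kernels}
Conditions \emph{(A2)} and \emph{(A3)} hold, for every $\mu^*$, for the Poisson kernel. They also hold for every location kernel $G_0(y-s)$ on $\R^d$ such that $G_0$ is positive, twice continuously differentiable, and
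\[
\int\sup_{|s|\le M}|\partial^\alpha G_0(y-s)|^2\,G_0(y)^{-1}dy<\infty\qquad\text{for all }M>0,\ |\alpha|\le2 .
\]
This includes Gaussian, Student and logistic kernels with known scale.
\end{lem}

Let $\Pi_n=\Prob[\,\cdot\mid y_1,\ldots,y_n]$ be the posterior law of all latent variables, and let $\bPi_n=E^*\Pi_n$. Thus $\bPi_n(A_n)\to0$ if and only if $\Pi_n(A_n)\to0$ in $P^*$-probability. We write $X_n\asymp_\Pi Y_n$ if $X_n/Y_n$ and $Y_n/X_n$ are bounded in $\bPi_n$-probability as $n\to\infty$, and we use $\asymp_{P^*}$ in the same way. The likelihood ratio and the normalized marginal likelihood are
\[
L_n(\mu)=\prod_{i\le n}\frac{f_\mu(y_i)}{f^*(y_i)},\qquad Z_n=\int L_n(\mu)\,\Prob(d\mu).
\]

Some weight vectors are especially easy to produce with ties. For instance, $(1/2,1/4,1/4)=\SB[1/2,1/2,1]$. The finer results exclude such coincidences. For $\sigma\in[M]^N$ and $u\in[0,1]^M$, let $x^\sigma=x^\sigma(u)=\SB[u_{\sigma_1},\ldots,u_{\sigma_N}]$. For a colouring $\chi:[N]\to[k]$, consider the polynomial system
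\begin{equation}\label{eq:system}
\sum_{j:\chi(j)=i}x^\sigma_j(u)=p_i,\qquad i=1,\ldots,k-1 .
\end{equation}
We call $p$ \emph{regular} if, for all $M,N,\sigma,\chi$ and at every solution $u\in[0,1]^M$, the Jacobian of \eqref{eq:system} with respect to those coordinates of $u$ that lie in $(0,1)$ has rank $k-1$. Sard's theorem, applied to each open face of the cube, shows that Lebesgue almost every $p$ is regular. For $k=1$ the condition is void.

\section{The posterior number of clusters}\label{sec:bounded}

\begin{theo}\label{theo:main}
Consider an ESB mixture driven by a proper species sampling process with base measure $\Be(1,\theta)$, and assume \emph{(A1)--(A3)}.
\begin{itemize}
\item[i)] If $k\le\kappa$, then for every $p$ and every $\theta>0$,
\[
\lim_{J\to\infty}\limsup_{n\to\infty}\bPi_n\Big(\max_{i\le n}\al_i>J\Big)=0 .
\]
In particular, $K_n$ is bounded in posterior probability.
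\item[ii)] If $k>\kappa$, and either $p$ is regular or $\kappa=1$, then $\bPi_n(K_n\le J)\to0$ for every $J$.
\end{itemize}
\end{theo}

When $\kappa=\infty$, one prior gives boundedness for all $k$ at once. The weights of $\nu$ enter the statement only through $\kappa$, so the tie probability may be arbitrarily small.

The difficulty in (i) is that the waiting time for a value to recur may have a very heavy tail. Estimates that lose any unbounded factor in $n$ are then of no use. We prove instead that conditioning on $\tau$ increases the prior mass of an $n^{-1/2}$-neighbourhood of $\mu^*$ by at most a constant factor, uniformly in $\tau$ and $n$. It follows that the data cannot make long waiting times likely.

\section{Phase transitions and the limit law}\label{sec:phases}

Let $m=m(\theta,d)$ be the positive integer such that
\begin{equation}\label{eq:m}
\frac{d\,m(m-1)}4\le\theta<\frac{d\,m(m+1)}4 .
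\end{equation}
We call $\theta$ \emph{critical} if equality holds on the left, which forces $m\ge2$. Put
\[
\gamma=\frac\theta m+\frac{d(m-1)}4=\min_{j\ge1}\Big\{\frac\theta j+\frac{d(j-1)}4\Big\},\qquad N_0=k+m-1,\qquad\eps_n=n^{-1/2}.
\]
The minimum expresses a trade-off. After $k$ large pieces, the stick must be reduced to length $\eps_n$. Doing so with $j$ repetitions of one value has prior probability of order $\eps_n^{\theta/j}$. It also creates $j-1$ intermediate atoms, and placing these close enough to the $s_i$ has probability of order $\eps_n^{d(j-1)/4}$.

Let $\tau^*=(1,\ldots,k-1,k,\ldots,k)$ be the pattern of length $N_0$ in which $k$ occurs $m$ times. Write $\delta=1-u_k$, and define the \emph{level} of an index $j$ as $e_j=|\{i<j:\tau_i=k\}|$. Let $n_j=|\{i\le n:\al_i=j\}|$, and let $\mathcal W_1$ be the Wasserstein distance for the metric $1\wedge|s-s'|$.

\begin{theo}\label{theo:phases}
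In the setting of Theorem \ref{theo:main}, let $k\le\kappa$ and let $p$ be regular.
\begin{itemize}
\item[a)] With $\bPi_n$-probability tending to one, $(\tau_1,\ldots,\tau_{N_0})=\tau^*$, and $k$ is the first index at which $\max\{v_j:j\le\max_i\al_i\}$ is attained.
\item[b)] If $\theta$ is not critical, then $\delta\asymp_\Pi n^{-1/(2m)}$. If it is critical, the law of $\log\delta/\log\eps_n$ under $\bPi_n$ converges to the uniform law on $(1/m,1/(m-1))$.
\item[c)] $n_j\asymp_\Pi n\delta^{e_j}$, uniformly over the occupied indices $j$. With $\bPi_n$-probability tending to one, all indices of level at most $2m-2$ are occupied, and so are those of level $2m-1$ if $\theta$ is not critical.
\item[d)] $\mathcal W_1(\mu,\mu^*)\asymp_\Pi(\eps_n\delta)^{1/2}$. If $\theta$ is not critical, this is of order $n^{-(m+1)/(4m)}$.
\item[e)] $Z_n\asymp_{P^*}n^{-(kd+k-1+\gamma)/2}$, with an extra factor $\log n$ if $\theta$ is critical.
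\end{itemize}
\end{theo}

By (c), $K_n$ exceeds $k$ with probability tending to one. Part (a) nevertheless recovers $k$ from a posterior draw, without a threshold or any other tuning constant. The first transition occurs at $\theta=d/2$, the value that separates emptying from splitting in overfitted finite mixtures \citep{RM11}. For Dirichlet mixtures with smooth location kernels on a compact parameter set, \citet{A26} obtains the Wasserstein rate $n^{-1/2+o(1)}$ for every total mass. Thus (d) shows that ties have a cost when $\theta>d/2$. For $\theta<d/2$ they give both a bounded $K_n$ and the exact rate $n^{-1/2}$.

To state the limit law, let $\Omega$ be the set of $\omega=(\chi,a,b,\zeta,z,\Upsilon)$, where
\begin{itemize}
\item $\chi:[N_0]\to[k]$ is one-to-one on $[k]$;
\item $a\in\R^k$ has sum zero, $b\in(\R^d)^k$, and $\zeta=(\zeta_j)_{k<j\le N_0}\in(\R^d)^{m-1}$;
\item $z\in(0,\infty)$, or $z\in(1/m,1/(m-1))$ if $\theta$ is critical;
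\item $\Upsilon=(\tau,(u_l)_{l>k},(\xi_j)_{j>N_0})$.
\end{itemize}
Give $\chi$ counting measure, $(a,b,\zeta,z)$ Lebesgue measure, and $\Upsilon$ its prior law given $(\tau_1,\ldots,\tau_{N_0})=\tau^*$. Put $\bar R_l=\sum_{l<i\le k}p_{\chi(i)}$, and let $\Q$ be the measure on $\Omega$ with density
\begin{equation}\label{eq:Q}
\frac{p_{\chi(k)}^{\,\theta-d(m-1)/2}}{\bar R_1\cdots\bar R_{k-1}}\;z^{\theta/m-d(m-1)/4-1}\prod_{j=k+1}^{N_0}\dot\mu_0(s_{\chi(j)}).
\end{equation}
Set $\bar u_l=p_{\chi(l)}/\bar R_{l-1}$ for $l\le k$, and $\bar u_l=u_l$ for $l>k$. Let $\bar w_j=\bar u_{\tau_j}\prod_{i<j,\,\tau_i\ne k}(1-\bar u_{\tau_i})$. Every level is finite, so the following is an element of $H$:
\begin{equation}\label{eq:g}
g_\omega=\sum_{i\le k}\{a_i\ell(s_i)+b_i\cdot\nabla\ell(s_i)\}+\frac12\sum_{j=k+1}^{N_0}\zeta_j^\top\nabla^2\ell(s_{\chi(j)})\zeta_j+z\sum_{j:e_j=m}\bar w_j\{\ell(\xi_j)-1\}.
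\end{equation}
Finally, let $q_J(\omega)$ be the probability that
\begin{equation}\label{eq:K}
|\{j:e_j<2m\}|+\sum_{j:e_j=2m}\mathsf B_j
\end{equation}
equals $J$, where the $\mathsf B_j$ are independent Bernoulli variables with means $1-\exp(-z^2\bar w_j)$. If $\theta$ is critical, omit the power of $z$ in \eqref{eq:Q} and the last term of \eqref{eq:g}, and replace \eqref{eq:K} by $|\{j:e_j<2/z\}|$.

\begin{theo}\label{theo:limit}
Under the assumptions of Theorem \ref{theo:phases}, let $\mathbb W$ be a measurable isonormal Gaussian process on $H$, and put $\Lambda(\omega)=\exp\{\mathbb W(g_\omega)-\|g_\omega\|^2/2\}$. Then $0<\int\Lambda\,d\Q<\infty$ almost surely, and under $P^*$,
\[
\big(\Pi_n(K_n=J)\big)_{J\ge1}\ \stackrel{d}{\longrightarrow}\ \left(\frac{\int q_J\Lambda\,d\Q}{\int\Lambda\,d\Q}\right)_{J\ge1}.
\]
If $\theta$ is critical, the limit is deterministic.
\end{theo}

\section{Examples}\label{sec:ex}

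\subsection{Dirichlet driven stick-breaking mixtures}

Let $\nu$ be a Dirichlet process with total mass $\beta\in(0,\infty)$, so that $\rho_\nu=1/(1+\beta)$. Then $\nu$ is a proper species sampling process with $\kappa=\infty$. This remains true if $\rho_\nu$ is given a prior on $(0,1)$.

\begin{cor}\label{cor:dsb}
Assume \emph{(A1)--(A3)}. For a DSB mixture with fixed or random $\rho_\nu\in(0,1)$, and for all $k$, $p$ and $\theta$, the number of clusters is bounded in posterior probability. Moreover, $\Prob[\rho_\nu\in A_n]\to0$ implies $\bPi_n(\rho_\nu\in A_n)\to0$, for any deterministic Borel sets $A_n$.
\end{cor}

The first assertion is Theorem \ref{theo:main}, and the second is proved with it. In particular, data from a finite mixture drive $\rho_\nu$ neither to $0$ nor to $1$. At the endpoint $\rho_\nu=1$ we have $\kappa=1$, and $K_n$ diverges whenever $k\ge2$. At critical values the limit law is elementary.

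\begin{cor}\label{cor:crit}
Assume \emph{(A1)--(A3)}, let $p$ be regular, and let $\theta=dm(m-1)/4$ with $m\ge2$. For a DSB mixture with fixed $\beta$, the posterior law of $K_n$ converges in probability to the law of $k+m-1+X$. Here $X$ is the number of trials needed for $\iota$ successes, with a common success probability drawn from $\Be(m,\beta+k-1)$. Independently, $\iota=m-1$ with probability $m/(2m-1)$, and $\iota=m$ otherwise.
\end{cor}

Indeed, $|\{j:e_j<2/z\}|$ is the position of the $\lceil2/z\rceil$-th occurrence of the label $k$. The first $m$ occurrences are in $\tau^*$, and the later ones follow the P\'olya urn. Since $z$ is uniform, $\iota=\lceil2/z\rceil-m$ has the stated law. For example, with a bivariate Gaussian location kernel and $\theta=1$,
\[
\Pi_n(K_n=k+2)\longrightarrow\frac{4}{3(\beta+k+1)}\qquad\text{in probability.}
\]

\subsection{Other directing measures}

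Pitman--Yor processes with discount in $[0,1)$ and normalized inverse-Gaussian processes are proper and have infinitely many atoms. With base measure $\Be(1,\theta)$, they therefore satisfy Theorems \ref{theo:main}(i), \ref{theo:phases} and \ref{theo:limit}, with the same transition points. The choice of $\nu$ affects the limit only through the law of $\tau$. If $\nu$ has exactly $\kappa<\infty$ atoms, then for regular $p$ the posterior number of clusters is bounded if and only if $k\le\kappa$. In that case $k-1$ atoms of $\nu$ fit the true weights and one exhausts the stick.

\section{Final comments}

The results are asymptotic, for a fixed $\mu^*$ and a well-specified kernel. They do not say that a DSB gives fewer clusters than a Dirichlet process at a given sample size. Condition (A3) fails for the Gaussian location-scale kernel used in the experiments of \citet{GM23}, because a Gaussian density is a mixture of narrower ones. Whether Theorem \ref{theo:main} holds for that kernel is left open. So is the form of the limit for non-regular $p$, although boundedness is proved there too.

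\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Kernels and likelihood ratios}

The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n$, $\eps$ or the latent variables. Fix disjoint balls $B_i\subseteq S$ centred at the $s_i$, and put $B=\bigcup_iB_i$. Take them so small that, on a neighbourhood of the closure of $B_i$, $h(s)=|s-s_i|^2$, the map $\ell$ is $C^2$, and $c\le\dot\mu_0\le C$. For a finite measure $\mu$ define
\[
D(\mu)=\int h\,d\mu+\sum_{i\le k}|\mu(B_i)-p_i|+\sum_{i\le k}\Big|\int_{B_i}(s-s_i)\mu(ds)\Big| .
\]
This functional is Lipschitz in total variation. Discrepancies of this form are due to \citet{GvH14}, and are used for Dirichlet mixtures by \citet{A26}, whose argument builds on \citet{HRR22}. A function like $\phi$ in (A3) is known as a dual certificate in sparse deconvolution \citep{CG12}.

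\begin{proof}[Proof of Lemma \ref{lem:kernels}]
In both cases $f^*\ge p_1G(\cdot\mid s_1)$, and dominated convergence shows that $\ell$ is a $C^2$ map into $H$. Take Fourier transforms or generating functions in a linear relation among the $\ell(s_i)$ and $\partial_a\ell(s_i)$. This gives an exponential polynomial that vanishes on an open set, so the relation is trivial.

For a location kernel, let $\varphi$ be the characteristic function of the uniform law on a small centred ball. Then $1-\varphi(x)\ge c(1\wedge|x|^2)$, so $\phi(s)=C\prod_i\{1-\varphi(s-s_i)\}$ dominates $h$ and vanishes at the $s_i$. We have $\phi(s)=\int e^{\mathrm it\cdot s}\mathfrak m(dt)$ for a finite complex measure $\mathfrak m$, supported where the characteristic function $\widehat G_0$ has modulus at least $1/2$. Take $\psi(y)=\mathrm{Re}\int e^{\mathrm it\cdot y}\widehat G_0(t)^{-1}\mathfrak m(dt)$.

For the Poisson kernel, take $\phi(s)=C\prod_i(e^{-s/(2k)}-e^{-s_i/(2k)})^2$. It is a linear combination of the functions $e^{-js/(2k)}$, $0\le j\le2k$, which are the means of the bounded functions $(1-j/(2k))^y$.
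\end{proof}

\begin{lem}\label{lem:test}
There is a bounded measurable map $\Psi$ into a Euclidean space such that $D(\mu)\le|\int\Psi\,(f_\mu-f^*)\,dy|$ for every probability measure $\mu$.
\end{lem}

\begin{proof}
Bounded functions are dense in $H$. Hence there are bounded $\psi_{i,a}$, $i\le k$, $0\le a\le d$, biorthogonal to the elements in (A2). The functions $s\mapsto\langle\psi_{i,a},\ell(s)\rangle$ are bounded on $S$. By Taylor's formula they differ by at most $Ch(s)$ from $\Ind_{B_i}(s)$ if $a=0$, and from $\Ind_{B_i}(s)(s-s_i)_a$ if $a\ge1$. Also $\int h\,d\mu\le\int\psi\,(f_\mu-f^*)\,dy$ by (A3). Take for $\Psi$ a large multiple of $(\psi,(\psi_{i,a}))$.
\end{proof}

\begin{lem}\label{lem:lan}
Let $\mu_n,\bar\mu_n$ be probability measures with $n\|\mu_n-\bar\mu_n\|_{TV}\to0$ and $g_n=\sqrt n(f_{\bar\mu_n}/f^*-1)\to g$ in $H$. Then, under $P^*$, the sequence $L_n(\mu_n)$ is uniformly integrable and
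\[
L_n(\mu_n)=\exp\Big\{n^{-1/2}\sum_{i\le n}g(y_i)-\tfrac12\|g\|^2\Big\}+o_{P^*}(1).
\]
\end{lem}

\begin{proof}
We have $E^*|L_n(\mu_n)-L_n(\bar\mu_n)|\le2n\|\mu_n-\bar\mu_n\|_{TV}$. Further,
\[
\sqrt n\big\{(1+g_n/\sqrt n)^{1/2}-1\big\}=\frac{g_n}{1+(1+g_n/\sqrt n)^{1/2}}\longrightarrow\frac g2\quad\text{in }H.
\]
The expansion is the standard consequence of this differentiability in quadratic mean \citep[Lemma 25.14]{vdV98}. The variables $L_n(\mu_n)$ and their limit in law are non-negative with mean one, which gives uniform integrability.
\end{proof}

\section{Prior mass near a finite mixture}\label{app:prior}

Assume $k\le\kappa$. Put $\lambda_0=kd+k-1+\theta$, and fix $N\ge k+m$ with $Nd/2\ge\lambda_0+1$. For $x\in[0,1]^N$ with $\sum_jx_j\le1$, and $\eps>0$, define
\[
\Delta(x)=\min_{\chi:[N]\to[k]}\sum_{i\le k}\Big|\sum_{\chi(j)=i}x_j-p_i\Big|,\qquad
F_\eps(x)=\eps^{kd/2}\,\Ind_{\{\Delta(x)\le\eps\}}\prod_{j\le N}(1+x_j/\eps)^{-d/2}.
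\]
Note that $\Delta(x)\ge1-\sum_jx_j$ and that $F_\eps$ is non-decreasing in $\eps$. Let
\[
I(\eps)=\max_\sigma\Esp[F_\eps(x^\sigma(u))],
\]
where $\sigma\in\N^N$ has at most $\kappa$ distinct entries. The expectation depends only on the ties in $\sigma$, so this is a finite maximum.

\begin{lem}\label{lem:doubling}
For $0<\eps\le1\le t$ we have $I(\eps)>0$ and $I(t\eps)\le Ct^{\lambda_0}I(\eps)$.
\end{lem}

\begin{proof}
Take $\sigma_j=j\wedge k$. Require $x_j^\sigma$ to be within $\eps/(4k)$ of $p_j$ for $j<k$, and $1-u_k\le\eps/2$. This has probability at least $c\eps^{k-1+\theta}$ and gives $F_\eps\ge c\eps^{kd}$. Hence $I(\eps)\ge c\eps^{\lambda_0}$.

We use the following fact, familiar from singular learning theory \citep{W09}. If $P\not\equiv0$ is a non-negative polynomial and $X$ is a vector of independent Beta variables, then $\Prob[P(X)\le\eps]$ either vanishes for small $\eps$, or is of exact order $\eps^\lambda\log^{\lambda'}(e/\eps)$ for some $\lambda,\lambda'\ge0$.

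To see this, apply Hironaka's theorem, in the form given by \citet{At70}, to $P\prod_jX_j(1-X_j)$. It provides a proper analytic change of variables, one-to-one outside a null set, after which $P$, the $X_j$, the $1-X_j$ and the Jacobian are locally monomials times non-vanishing functions. The cube becomes locally a union of orthants. By compactness, the probability is bounded above and below by constant multiples of a finite sum of integrals $\int\Ind\{y^a\le C^{\pm1}\eps\}y^b\,dy$ over unit cubes, with all $a_i\ge0$ and $b_i>-1$. Each is a multiple of a tail probability of a sum of independent exponential variables, and so has the stated form.

Let $z_1,\ldots,z_N$ be independent $\Be(d/2,1)$ variables. Then $\Prob[x_jz_j\le\eps]=(1\wedge\eps/x_j)^{d/2}$, which is comparable to $(1+x_j/\eps)^{-d/2}$. Apply the fact to the finitely many polynomials
\[
P(u,z)=\sum_{i\le k}\Big(\sum_{\chi(j)=i}x_j^\sigma(u)-p_i\Big)^2+\sum_{j\le N}x_j^\sigma(u)^2z_j^2 .
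\]
It follows that $I(\eps)\asymp\eps^\lambda\log^{\lambda'}(e/\eps)$ on $(0,1]$, for some $\lambda'\ge0$ and necessarily $\lambda\le\lambda_0$. This proves the claim if $t\eps\le1$. Otherwise $I(t\eps)\le(t\eps)^{kd/2}\le(t\eps)^{\lambda_0}\le Ct^{\lambda_0}I(\eps)$.
\end{proof}

\begin{lem}\label{lem:lower}
For small $\eps$ and every $x$ as above,
\[
\Prob\Big[\xi_1,\ldots,\xi_N\in B,\ D\Big(\sum_{j\le N}x_j\delta_{\xi_j}\Big)\le C\eps\Big]\ge cF_\eps(x).
\]
\end{lem}

\begin{proof}
Suppose that $\chi$ attains $\Delta(x)\le\eps$. In each colour choose an index of weight at least $\min_ip_i/(2N)$, and call it an anchor. Place every other $\xi_j$ within $c(1\wedge\eps/x_j)^{1/2}$ of $s_{\chi(j)}$. These atoms contribute $O(\eps)$ to the integral of $h$, and $O(\sqrt\eps)$ to the first moments. Place the anchor of colour $i$ within $\eps$ of the point that cancels the first moment in $B_i$. That point is at distance $O(\sqrt\eps)$ from $s_i$, so $D\le C\eps$.

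The probability of these placements is at least $c\eps^{kd}\prod(1+x_j/\eps)^{-d/2}$, with the product over non-anchors. This is at least $cF_\eps(x)$, because each anchor contributes a factor at most $C\eps^{d/2}$ to $F_\eps(x)$.
\end{proof}

For the upper bound, let $j_1<\cdots<j_N$ be the positions of the $N$ largest weights, with equal weights ordered by index. Put
\[
T=1-\sum_{i\le N}w_{j_i},\qquad\hat\sigma=(\tau_{j_1},\ldots,\tau_{j_N}),\qquad\hat\alpha=\lfloor\log_2(1+T/\eps)\rfloor .
\]
Deleting length variables increases the remaining weights. Hence $x_i^{\hat\sigma}\ge w_{j_i}$ and $\sum_i(x_i^{\hat\sigma}-w_{j_i})\le T$. Colour $j_i$ by the ball containing $\xi_{j_i}$, and arbitrarily if there is none. Since $\mu(S\setminus B)\le D(\mu)$, we get
\begin{equation}\label{eq:Delta}
\prod_{i\le N}(1-u_{\hat\sigma_i})\le\Delta(x^{\hat\sigma})\le2D(\mu)+2T .
\end{equation}
This inequality holds for every $N\ge1$ and every $\kappa$.

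\begin{lem}\label{lem:upper}
For $0<\eps\le1$, almost surely,
\begin{align}
\Prob[D(\mu)\le\eps\mid\tau,u]&\le C\,2^{-\hat\alpha Nd/2}F_{2^{\hat\alpha+2}\eps}(x^{\hat\sigma}),\label{eq:up1}\\
\Prob[D(\mu)\le\eps,\ \hat\alpha=\alpha,\ \hat\sigma=\sigma\mid\tau]&\le C\,2^{-\alpha}(1-2^{-\theta})^{\max\sigma}I(\eps).\label{eq:up2}
\end{align}
Consequently, for all $t\ge1$,
\begin{equation}\label{eq:up3}
\Prob[D(\mu)\le t\eps\mid\tau]\le Ct^{\lambda_0}I(\eps).
\end{equation}
\end{lem}

\begin{proof}
By (A1), $\Prob[h(\xi_1)\le x]\le Cx^{d/2}$. So $\Esp e^{-xh(\xi_1)}$ is $O(x^{-d/2})$ at infinity, is less than one for $x>0$, and has a negative derivative at zero. It is therefore at most $(1+cx)^{-d/2}$ for all $x\ge0$. Markov's inequality gives, for any set of indices $A$,
\begin{equation}\label{eq:laplace}
\Prob\Big[\sum_{j\in A}w_jh(\xi_j)\le\eps\,\Big|\,w\Big]\le e\prod_{j\in A}(1+cw_j/\eps)^{-d/2}.
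\end{equation}

Put $r=\eps+T$. If $r\le\min_ip_i/2$ and $D(\mu)\le\eps$, each $B_i$ contains an anchor among $\xi_{j_1},\ldots,\xi_{j_N}$ of weight at least $\min_ip_i/(2N)$. Fix one of the finitely many choices of anchors and condition on all other atoms. The first moment constraints confine each anchor to a subset of its ball of diameter at most $C\eps$. Together these events have probability at most $C\eps^{kd}$. Apply \eqref{eq:laplace} to the other atoms. Including the anchors in the product costs a factor at most $C\eps^{-kd/2}$, so
\begin{equation}\label{eq:allprod}
\Prob[D(\mu)\le\eps\mid w]\le Cr^{kd/2}\prod_{j\ge1}(1+cw_j/\eps)^{-d/2}.
\end{equation}
If $r>\min_ip_i/2$, the same bound follows directly from \eqref{eq:laplace}.

We claim that
\begin{equation}\label{eq:prod}
\prod_{j\ge1}(1+cw_j/\eps)\ge c'(r/\eps)^N\prod_{i\le N}(1+w_{j_i}/r).
\end{equation}
If all $w_{j_i}\ge T/(2N)$, then $\eps+w_{j_i}\ge c(r+w_{j_i})$, and the $N$ largest weights already give \eqref{eq:prod}. Otherwise all remaining weights are below $T/(2N)$. We can then form greedily $N$ disjoint groups of them, each of mass in $[T/(2N),T/N)$. As $\prod(1+a_j)\ge1+\sum a_j$ for $a_j\ge0$, each group contributes a factor at least $cr/\eps$, and \eqref{eq:prod} follows again. Now \eqref{eq:Delta}, \eqref{eq:allprod}, \eqref{eq:prod} and $x_i^{\hat\sigma}\le w_{j_i}+r$ give the bound $C(\eps/r)^{Nd/2}F_{2r}(x^{\hat\sigma})$. This proves \eqref{eq:up1}.

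Next, let $l<\max\hat\sigma$ be a label absent from $\hat\sigma$. Labels are assigned in order of appearance, so $l=\tau_j$ for some $j<j_N$, and $w_j\le w_{j_N}$. Thus
\[
u_l=w_j/R_{j-1}\le w_j/(w_j+w_{j_N})\le1/2 .
\]
For a fixed $\sigma$ there are at least $\max\sigma-N$ such constraints. They are independent of each other and of $(\tau,x^\sigma)$, and each has probability $1-2^{-\theta}$. Also, $\hat\sigma$ has at most $\kappa$ distinct entries. Integrating \eqref{eq:up1} and using Lemma \ref{lem:doubling} with $Nd/2\ge\lambda_0+1$ gives \eqref{eq:up2}.

The right side of \eqref{eq:up2} is summable over $\alpha\ge0$ and $\sigma\in\N^N$. With Lemma \ref{lem:doubling} this gives \eqref{eq:up3} for $t\eps\le1$. For $t\eps>1$, use $I(\eps)\ge c\eps^{\lambda_0}$.
\end{proof}

\section{Proof of main results}

\subsection{From prior mass to posterior probability}

The next lemma follows the testing scheme of \citet{GGV00}. Its constants do not depend on the event.

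\begin{lem}\label{lem:transfer}
Let $k\le\kappa$. Then $Z_n\asymp_{P^*}I(\eps_n)$. For each $\eta>0$ there are $t,C_\eta<\infty$ such that, for all large $n$ and every event $A$ concerning the latent variables,
\[
\bPi_n(A)\le\eta+C_\eta\,\Prob[A,\ D(\mu)\le t\eps_n]/I(\eps_n).
\]
\end{lem}

\begin{proof}
Write $\eps=\eps_n$, and let $\sigma$, labelled in order of appearance, attain $I(\eps)$. The pattern $(\sigma,\sigma,\sigma)$ has at most $\kappa$ blocks, so it has positive probability. Let $\mathcal E_n$ be the event that
\[
(\tau_1,\ldots,\tau_{3N})=(\sigma,\sigma,\sigma),\qquad R_N\le\eps,\qquad\xi_1,\ldots,\xi_{3N}\in B,\qquad D(\mu)\le C\eps .
\]
By Lemma \ref{lem:lower}, $\Prob[\mathcal E_n]\ge cI(\eps)$. On this event $R_{3N}=R_N^3=o(1/n)$. Move the mass $R_{3N}$ to $s_1$. The resulting measure $\bar\mu$ is carried by $B$ and has $D(\bar\mu)\le C\eps$.

For $s\in B_i$, Taylor's formula reads $\ell(s)=\ell(s_i)+(s-s_i)\cdot\nabla\ell(s_i)+h(s)\varrho(s)$, where $\varrho(s)$ ranges in a compact subset of $H$. Closed convex hulls of compact sets are compact, so $\sqrt n(f_{\bar\mu}/f^*-1)$ stays in a fixed compact subset of $H$. Lemma \ref{lem:lan}, applied along subsequences, gives
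\[
\lim_{x\downarrow0}\limsup_n\ \sup_{\mathcal E_n}P^*[L_n(\mu)<x]=0 .
\]
By Fubini's theorem and Markov's inequality, $P^*[Z_n<x\Prob[\mathcal E_n]/2]\le2\sup_{\mathcal E_n}P^*[L_n(\mu)<x]$. Hence $I(\eps)/Z_n$ is bounded in probability.

Let $\mathcal A_n=\{|n^{-1}\sum_i\Psi(y_i)-\int\Psi f^*dy|\le M\eps\}$. Then $P^*[\mathcal A_n^c]\le C/M^2$. If $D(\mu)\ge t\eps$ with $t\ge2M$, Lemma \ref{lem:test} and Hoeffding's inequality give
\begin{equation}\label{eq:hoeff}
\Prob[\mathcal A_n\mid\mu]\le Ce^{-ct^2}.
\end{equation}
Since $Z_n$ is the density of the model law of the data with respect to $P^*$, \eqref{eq:up3} yields
\[
E^*[\Ind_{\mathcal A_n}Z_n\Pi_n(A)]=\Prob[A\cap\mathcal A_n]\le\Prob[A,\ D(\mu)\le t\eps]+CI(\eps)\sum_{\alpha\ge0}(2^\alpha t)^{\lambda_0}e^{-c4^\alpha t^2}.
\]
Taking for $A$ the sure event shows that $Z_n/I(\eps)$ is bounded in probability. For general $A$, choose $M$ and $c_\eta$ so that $\mathcal A_n\cap\{Z_n\ge c_\eta I(\eps)\}$ has $P^*$-probability at least $1-\eta/2$. Divide by $c_\eta I(\eps)$ and take $t$ large.
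\end{proof}

\subsection{Proof of Theorem \ref{theo:main} and Corollary \ref{cor:dsb}}

\begin{proof}
(i) Fix $t\ge1$ and put $\eps=t\eps_n$. By Lemmas \ref{lem:doubling} and \ref{lem:transfer}, it suffices to prove
\[
\lim_{J\to\infty}\limsup_n\ \Prob\Big[D(\mu)\le\eps,\ \max_{i\le n}\al_i>J\Big]\Big/I(\eps)=0 .
\]
By \eqref{eq:up2}, the part of this ratio on which $\hat\alpha>M$ or $\max\hat\sigma>M$ tends to zero as $M\to\infty$, uniformly in $n$ and $J$. Fix $M$. Let $\mathcal T_J$ be the event that each label $l\le M$ that occurs in $\tau$ occurs at least $3N$ times among $\tau_1,\ldots,\tau_J$. By \eqref{eq:up3}, its complement contributes at most $C\Prob[\mathcal T_J^c]$. This tends to zero as $J\to\infty$, because $\nu$ is proper. On what remains, \eqref{eq:Delta} gives
\[
R_J\le\prod_{i\le N}(1-u_{\hat\sigma_i})^3\le(2^{M+2}\eps)^3 .
\]
Given $(\tau,u,\xi)$, the probability that some $\al_i$ exceeds $J$ is at most $nR_J$, which tends to zero. Since $\Prob[D(\mu)\le\eps]\le CI(\eps)$, this proves (i).

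For the second assertion of Corollary \ref{cor:dsb}, note that $\mu$ and $\rho_\nu$ are independent given $\tau$. So \eqref{eq:up3} gives $\Prob[\rho_\nu\in A_n,\ D(\mu)\le t\eps_n]\le Ct^{\lambda_0}I(\eps_n)\Prob[\rho_\nu\in A_n]$, and Lemma \ref{lem:transfer} applies.

(ii) Use the notation of Appendix \ref{app:prior} with $N=J$. Suppose that $\Delta(x^\sigma(u))=0$, where $\sigma$ has at most $\kappa<k$ distinct entries. Then $u_{\sigma_j}=1$ for some $j$, so the Jacobian in the definition of regularity has rank at most $k-2$. This is impossible for regular $p$. If $\kappa=1$ it is impossible for any $p$, since then $x^\sigma=(1,0,\ldots,0)$. By compactness and \eqref{eq:Delta}, there is $\eta>0$ such that $D(\mu)\vee T\ge\eta$ almost surely.

If $D(\mu)\ge\eta$, then \eqref{eq:hoeff}, which did not use $k\le\kappa$, gives $\Prob[\mathcal A_n\mid\mu]\le Ce^{-cn}$. If $T\ge\eta$, then as long as there are at most $J$ clusters, each allocation opens a new one with probability at least $\eta$. Hence $\Prob[K_n\le J\mid\mu]\le Ce^{-cn}$. Altogether,
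\[
E^*[\Ind_{\mathcal A_n}Z_n\Pi_n(K_n\le J)]\le Ce^{-cn}.
\]

It remains to show that $Z_n$ is not exponentially small. Fix $\eta'\in(0,1/2)$. For $v$ in a suitable interval of small positive values and $N'$ large, the weights $v(1-v)^{j-1}$, $j\le N'$, can be coloured greedily so that colour $i$ has mass at least $(1-\eta')p_i$. Require that $v_1=\cdots=v_{N'}$ lie in this interval, and that each $\xi_j$, $j\le N'$, lie within $n^{-2}$ of the point $s_i$ of its colour. This has probability at least $cn^{-2dN'}$. On this event $f_\mu/f^*\ge1-\eta'-\varrho_\mu$ with $\|\varrho_\mu\|\le Cn^{-2}$. So $P^*[L_n(\mu)<(1-2\eta')^n]\to0$ uniformly. As in Lemma \ref{lem:transfer}, $Z_n\ge cn^{-2dN'}(1-2\eta')^n$ with probability tending to one. Taking $\eta'$ small, and then the constant in $\mathcal A_n$ large, proves (ii).
\end{proof}

\subsection{The dominant configuration}

From now on $k\le\kappa$ and $p$ is regular. Define
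\[
\vartheta_\eps(\delta)=\delta^{\theta-1}\prod_{i=1}^m(1\wedge\eps/\delta^i)^{d/2},\qquad\Theta(\eps)=\int_0^1\vartheta_\eps(\delta)\,d\delta .
\]
The function $\delta\vartheta_\eps(\delta)$ is continuous, is piecewise a power of $\delta$, and equals $\eps^\gamma$ at $\delta=\eps^{1/m}$. Its exponent is $\theta-di(i+1)/4$ on $[\eps^{1/i},\eps^{1/(i+1)}]$ for $0\le i<m$, where $\eps^{1/0}=0$. On $[\eps^{1/m},1]$ it is $\theta-dm(m+1)/4$. By \eqref{eq:m}, the last exponent is negative and the others are positive, except that the one with $i=m-1$ is zero in the critical case. Hence $\Theta(\eps)\asymp\eps^\gamma$, with an extra factor $\log(1/\eps)$ in the critical case. Put
\[
\mathcal D_n(\eta)=[\eta\eps_n^{1/m},\ \eps_n^{1/m}/\eta],\qquad\text{or, if $\theta$ is critical,}\qquad\mathcal D_n(\eta)=[\eps_n^{1/(m-1)-\eta},\ \eps_n^{1/m+\eta}].
\]
The same description shows that, for each fixed $t\ge1$,
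\begin{equation}\label{eq:Dn}
\lim_{\eta\downarrow0}\limsup_n\ \Theta(\eps_n)^{-1}\int_{[0,1]\setminus\mathcal D_n(\eta)}\vartheta_{t\eps_n}(\delta)\,d\delta=0 .
\end{equation}
Uniformly on $\mathcal D_n(\eta)$, we have $\delta^m=O(\eps_n)$ and $\eps_n=o(\delta^{m-1})$.

\begin{lem}\label{lem:dominant}
As $\eps\to0$, $I(\eps)\asymp\eps^{kd+k-1}\Theta(\eps)$. Moreover, $\lim_{\eta\downarrow0}\liminf_n\bPi_n(\mathcal S_n(\eta))=1$, where
\[
\mathcal S_n(\eta)=\big\{(\tau_1,\ldots,\tau_{N_0})=\tau^*,\ u_1,\ldots,u_{k-1}\in[\eta,1-\eta],\ 1-u_k\in\mathcal D_n(\eta),\ D(\mu)\le\eps_n/\eta\big\}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: the mass constraints.} Fix $M\ge N$ and $\sigma\in[M]^N$. At each zero of $\Delta(x^\sigma(\cdot))$, and for each colouring that attains it, regularity provides a set $A$ of $k-1$ coordinates in $(0,1)$ for which the Jacobian of \eqref{eq:system} is non-singular. The map that replaces these coordinates by the left sides of \eqref{eq:system} is a local diffeomorphism. By compactness, for small $\eps$ the set $\{u\in[0,1]^M:\Delta(x^\sigma)\le\eps\}$ is covered by a bounded number of pieces, each with its own $A$, such that:
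\begin{itemize}
\item on each piece, the coordinates in $A$ stay in a fixed compact subset of $(0,1)$;
\item each section of a piece, obtained by fixing the coordinates outside $A$, has $\nu_0^{k-1}$-measure at most $C\eps^{k-1}$.
\end{itemize}

\emph{Step 2: a pointwise bound.} Let $x=x^\sigma$ satisfy $\Delta(x)\le\eps$, with $\eps$ small. Let $l^*$ be a label in $\sigma$ with the largest value of $u$, and in this proof write $\delta=1-u_{l^*}$. Since $\delta^N\le1-\sum_jx_j\le\eps$, we have $l^*\notin A$. Rank the entries as $x_{(1)}\ge\cdots\ge x_{(N)}$. Each colour has an entry bounded below, so $x_{(k)}\ge c$.

For $i<N$, consider the last position occupied by one of the $i$ largest entries. The stick left after it has length at least $\delta x_{(i)}$ and at most $Nx_{(i+1)}+\eps$. Hence $\eps+x_{(i+1)}\ge c\delta(\eps+x_{(i)})$, and by induction $\eps+x_{(k+i)}\ge c\delta^i$ for $i\le m$. Therefore
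\begin{equation}\label{eq:point}
F_\eps(x)\le C\eps^{kd}\prod_{i=1}^m(1\wedge\eps/\delta^i)^{d/2}.
\end{equation}
Split the measure $F_\eps(x^\sigma)\,d\nu_0^M$ according to the piece and to $l^*$, and integrate out the coordinates in $A$. Each part is then dominated by
\begin{equation}\label{eq:dom}
C\eps^{kd+k-1}\,\vartheta_\eps(\delta)\,d\delta\prod_{l\notin A\cup\{l^*\}}\nu_0(du_l).
\end{equation}
This gives the upper bound on $I$. For the lower bound, take $\sigma_j=j\wedge k$, with $x_j$ within $\eps/(4k)$ of $p_j$ for $j<k$, and $(1-u_k)^m\le\eps/2$. Then $\Delta(x)\le\eps$ and $x_{k+i}\le(1-u_k)^i$. So $I(\eps)\ge c\eps^{kd+k-1}\int_0^{(\eps/2)^{1/m}}\vartheta_\eps\ge c\eps^{kd+k-1}\Theta(\eps)$.

\emph{Step 3: only one value is extreme.} By Lemma \ref{lem:transfer}, it suffices to show for each fixed $t\ge1$ that
\[
\lim_{\eta\downarrow0}\limsup_n\ \Prob[D(\mu)\le t\eps_n,\ \mathcal S_n(\eta)^c]/I(\eps_n)=0 .
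\]
By \eqref{eq:up2} we may restrict to $\hat\alpha\le M$ and $\hat\sigma=\sigma\in[M]^N$, with $M$ and $\sigma$ fixed. By \eqref{eq:up1}, the conditional probability of $D(\mu)\le t\eps_n$ is then at most $CF_\eps(x^\sigma)$, where $\eps=2^{M+2}t\eps_n$. By \eqref{eq:Dn} and \eqref{eq:dom}, with an error that vanishes as $\eta\downarrow0$, we may further restrict to
\begin{equation}\label{eq:good}
\Delta(x^\sigma)\le\eps,\qquad\delta\in\mathcal D_n(\eta),\qquad u_l\in[\eta,1-\eta]\ \text{ for all }l\in[M]\setminus\{l^*\}.
\end{equation}

\emph{Step 4: the pattern.} Fix $\eta$. On \eqref{eq:good}, $x_j^\sigma$ is comparable to $\delta^e$, where $e$ is the number of occurrences of $l^*$ among $\sigma_1,\ldots,\sigma_{j-1}$. Since $x_{(k)}\ge c$, for large $n$ the label $l^*$ cannot occur before position $k$. Thus $x_j^\sigma\ge c$ for $j\le k$, and $x_{k+i}^\sigma\ge c\delta^i$.

Unless $\sigma_k=\cdots=\sigma_{N_0}=l^*$, we even have $x_{k+m}^\sigma\ge c\delta^{m-1}$. The $m$-th factor in \eqref{eq:point} is bounded below on $\mathcal D_n(\eta)$, and it can then be replaced by $C(\eps/\delta^{m-1})^{d/2}=o(1)$. Such $\sigma$ contribute $o(I(\eps_n))$.

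For the other $\sigma$, suppose that \eqref{eq:good} is non-empty for infinitely many $n$. A limit point solves \eqref{eq:system} for some colouring, and has $u_{l^*}=1$. On the face $u_{l^*}=1$ the system depends only on $u_{\sigma_1},\ldots,u_{\sigma_{k-1}}$. By regularity, these $k-1$ labels are distinct.

It remains to check that $j_i=i$ for $i\le N_0$. If not, some position $j\le N_0$ with $j<j_{N_0}$ is not among $j_1,\ldots,j_N$. Its label is at most $j\le M$, so $v_j\ge\eta$ by \eqref{eq:good}. On the other hand $T=O(\eps_n)$, and
\[
v_j\le\frac{T}{w_{j_{N_0}}}\le\frac{T}{x_{N_0}^\sigma-T}=O(\eps_n/\delta^{m-1})\longrightarrow0 .
\]
This is a contradiction for large $n$. Hence $\mathcal S_n(\eta)$ holds, provided that $\eta\le1/t$.
\end{proof}

\subsection{Proof of Theorems \ref{theo:phases} and \ref{theo:limit}}

\begin{proof}
Theorem \ref{theo:phases}(e) follows from Lemmas \ref{lem:transfer} and \ref{lem:dominant}. For the rest, write $\eps=\eps_n$ and $\delta=1-u_k$.

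\emph{Step 1: local coordinates.} On $\mathcal S_n(\eta)$ the first $k$ weights are bounded below, $R_k\to0$, and $w_j/\eps\to\infty$ for $j\le N_0$. So for large $n$ each $\xi_j$, $j\le N_0$, lies in some ball $B_{\chi(j)}$, and $\chi$ is one-to-one on $[k]$. Put $\mu^\circ=\sum_{j\le N_0}w_j\delta_{\xi_j}$ and
\[
a_i=\frac{\mu^\circ(B_i)-(1-R_{N_0})p_i}{\eps},\qquad
b_i=\frac1\eps\int_{B_i}(s-s_i)\mu^\circ(ds),\qquad
\zeta_j=\Big(\frac{w_j}{\eps}\Big)^{1/2}(\xi_j-s_{\chi(j)}).
\]
Let $z=\delta^m/\eps$, or $z=\log\delta/\log\eps$ in the critical case. Together with $\Upsilon$, this defines $\omega\in\Omega$.

Call $\Omega_0\subset\Omega$ a \emph{box} if it is obtained by restricting $(a,b,\zeta)$ to a ball and $z$ to a compact subinterval of its range. Boxes have finite $\Q$-measure, and for large $n$ each point of a box corresponds to exactly one configuration $(\tau,u,\xi)$. Since $R_{N_0}=O(\eps)$, the event $\mathcal S_n(\eta)$ is contained in a box that does not depend on $n$. By Lemma \ref{lem:dominant},
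\begin{equation}\label{eq:box}
\lim_{\Omega_0\uparrow\Omega}\liminf_n\bPi_n(\Omega_0)=1 .
\end{equation}

We compute the prior density on a box by changing variables in triangular order. The variable $\delta$ has density $\theta\delta^{\theta-1}$. Independently, $(w_1,\ldots,w_{k-1})$ has density $\theta^{k-1}R_{k-1}^\theta/(R_1\cdots R_{k-1})$. Given $\delta$ and $\chi$, its map to $(\eps a_{\chi(j)})_{j<k}$ is affine with determinant $1+O(\delta)$, and $R_l\to\bar R_l$ for $l<k$. For $k<j\le N_0$, passing from $\xi_j$ to $\zeta_j$ gives the factor $\dot\mu_0(\xi_j)(\eps/w_j)^{d/2}$, where $w_j\sim p_{\chi(k)}\delta^{j-k}$. For $j\le k$, passing from $\xi_j$ to $b_{\chi(j)}$ gives $\dot\mu_0(\xi_j)(\eps/w_j)^d$. The product of these last $k$ factors is asymptotically independent of $\omega$. The total dependence on $\delta$ is $\delta^{\theta-dm(m-1)/4}\,d\delta/\delta$. Substituting $z$, we obtain, uniformly on each box,
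\begin{equation}\label{eq:density}
\Prob(d\omega)=C_n(1+o(1))\,\Q(d\omega),\qquad C_n\asymp\eps^{kd+k-1}\Theta(\eps)\asymp I(\eps).
\end{equation}

\emph{Step 2: a fixed point of $\Omega$.} Fix $\omega$ outside a $\Q$-null set, and let $\mu_n$ be the corresponding measure. Then $w_j\sim\bar w_j\delta^{e_j}$ for each $j$, every level is finite, and the levels above $2m$ have total mass at most $\delta^{2m+1}=o(1/n)$. Move that mass to $s_1$ to get $\bar\mu_n$. For $j\le k$, the definitions of $b$ and $\zeta$ give
\begin{equation}\label{eq:mainatoms}
|\xi_j-s_{\chi(j)}|=O(\eps+\sqrt{\eps\delta})=o(\sqrt\eps).
\end{equation}
Taylor's formula and $\sum_ip_i\ell(s_i)=1$ now show that $\sqrt n(f_{\bar\mu_n}/f^*-1)\to g_\omega$ in $H$. By Lemma \ref{lem:lan} and the central limit theorem, the process $L_n(\omega)=L_n(\mu_n)$ converges to $\Lambda$ in finite-dimensional distributions.

We claim that
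\begin{equation}\label{eq:alloc}
E^*\big|L_n(\omega)\{\Prob[K_n=J\mid\omega,y_1,\ldots,y_n]-q_J(\omega)\}\big|\to0 .
\end{equation}
For any event $A$ concerning the allocations, $E^*[L_n(\omega)\Prob[A\mid\omega,y_1,\ldots,y_n]]=\Prob[A\mid\omega]$. We may therefore assume that all indices with $nw_j\to\infty$ are occupied, and that the levels with $n\delta^e\to0$ are empty. In the critical case this proves \eqref{eq:alloc}, since $2/z\notin\N$ almost everywhere.

In the non-critical case the level $2m$ remains. For a subset $U$ of it, let $w_U$ be its mass, and let $\mu_n^U$ be $\mu_n$ with these atoms removed and then renormalized. Then
\[
L_n(\omega)\,\Prob[\al_1,\ldots,\al_n\notin U\mid\omega,y_1,\ldots,y_n]=(1-w_U)^nL_n(\mu_n^U).
\]
Here $nw_U\to z^2\sum_{j\in U}\bar w_j$. Lemma \ref{lem:lan} applies to $\mu_n^U$ with the same $g_\omega$, so $L_n(\mu_n^U)-L_n(\omega)\to0$ in $L^1(P^*)$. Inclusion and exclusion now gives \eqref{eq:alloc}.

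\emph{Step 3: integration.} Jointly for finitely many bounded measurable functions $q$ and boxes $\Omega_0$,
\begin{equation}\label{eq:int}
\int_{\Omega_0}qL_n\,d\Q\ \stackrel d\longrightarrow\ \int_{\Omega_0}q\Lambda\,d\Q .
\end{equation}
Indeed, with $L_n\wedge M$ in place of $L_n$ the integrals are bounded, and their mixed moments converge by Fubini's theorem and Step 2. The mean truncation error is at most $\|q\|_\infty\int_{\Omega_0}(1-E^*[L_n\wedge M])\,d\Q$. This tends to zero as $n\to\infty$ and then $M\to\infty$, because $\Lambda(\omega)$ has mean one.

By \eqref{eq:density}, \eqref{eq:alloc}, \eqref{eq:int} and dominated convergence, Theorem \ref{theo:limit} holds for the posterior conditioned on a box, with the integrals restricted to that box. For boxes $\Omega_0\subset\Omega_1$, the ratio $\int_{\Omega_1\setminus\Omega_0}\Lambda\,d\Q\big/\int_{\Omega_1}\Lambda\,d\Q$ is the limit in law of $1-\Pi_n(\Omega_0)/\Pi_n(\Omega_1)$, which is at most $1-\Pi_n(\Omega_0)$. By \eqref{eq:box}, its mean is small for large $\Omega_0$, uniformly in $\Omega_1$. As $\Omega_1\uparrow\Omega$ the ratio tends to one on $\{\int\Lambda\,d\Q=\infty\}$, so this event is null. Letting $\Omega_0\uparrow\Omega$ proves the convergence in Theorem \ref{theo:limit}. The same argument gives the limit of the posterior mean of any bounded function of $\omega$.

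In the critical case neither \eqref{eq:Q} nor $\Lambda$ depends on $(z,\Upsilon)$. In the limit, $z$ is therefore uniform and independent of $\Upsilon$, which has its conditional prior law. As $q_J$ depends only on $(z,\tau)$, the limit law of $K_n$ is deterministic. This also gives the critical case of Theorem \ref{theo:phases}(b). The non-critical case of (b) and the first assertion of (a) are contained in Lemma \ref{lem:dominant}.

\emph{Step 4: the remaining assertions.} By Lemma \ref{lem:transfer}, \eqref{eq:box}, \eqref{eq:density} and dominated convergence, it suffices to check them for $\Q$-almost every fixed $\omega$, with allocations drawn from the weights.

Then $n_j$ is binomial with mean asymptotic to $n\bar w_j\delta^{e_j}$. With probability tending to one, only the finitely many indices whose mean does not tend to zero are occupied. This gives (c). It also gives the second assertion of (a), since $u_k\to1$ while $u_l\to\bar u_l<1$ for $l\ne k$.

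For (d), move each $\xi_j$, $j\le N_0$, to $s_{\chi(j)}$. By \eqref{eq:mainatoms} and the definition of $\zeta$, this costs $O(\eps+\sqrt{\eps\delta})$. The measure obtained is within $O(\eps)$ of $\mu^*$ in total variation, and $\eps=O(\delta)$. This proves the upper bound. Conversely, $\sqrt h$ is $1$-Lipschitz and vanishes at the $s_i$, so $\mathcal W_1(\mu,\mu^*)\ge w_{k+1}\sqrt{h(\xi_{k+1})}$. For $m\ge2$ this equals $\sqrt{\eps w_{k+1}}\,|\zeta_{k+1}|$, which is of order $\sqrt{\eps\delta}$. For $m=1$ the atom $\xi_{k+1}$ is fixed, and the bound is of order $\delta\asymp\sqrt{\eps\delta}$.
\end{proof}

\end{document}
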